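# Larger convergence balls for a Jarratt-type method, and its exact radius on the real line under Lipschitz or Hölder conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We improve the ball convergence theorem of Argyros, George and Argyros for a Jarratt-type method in Banach spaces. Under fewer hypotheses we obtain a strictly larger radius, and we show that a nonterminating iteration converges linearly with ratio exactly 1/3. If the normalized derivative is L-Lipschitz, the radius grows from below 0.18/L to above 0.42/L. In this case the ball of radius 1/(2L) is invariant in Hilbert spaces, but not in every Banach space. For real equations we find the exact radius of convergence for all center-Lipschitz and Lipschitz constants L₀ ≤ L, and for every Hölder exponent with a single constant. For L₀ = L it is 0.66735…/L, which exceeds the optimal radius of Newton's method.

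**Keywords:** Jarratt-type method, Banach space, optimal radius of convergence.

## 1. Introduction

Let $\mathcal B_1,\mathcal B_2$ be Banach spaces, let $\Omega\subset\mathcal B_1$ be convex, and let $F:\Omega\to\mathcal B_2$ be continuously Fréchet differentiable. We approximate a simple solution $x_*$ of
$$F(x)=0$$
by the method
$$
\begin{aligned}
y_n&=x_n-\tfrac12F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=y_n+\big(F'(x_n)-3F'(z_n)\big)^{-1}\big(F(x_n)+2F(z_n)\big).
\end{aligned}\tag{1}
$$

Argyros, George and Argyros [1, Theorem 1] gave a convergence radius for (1). It depends on a center modulus $\varphi_0$, a modulus of continuity $\varphi$ and a bound $\varphi_1$ for the derivative. Other Jarratt-type methods are treated in [2], [3], [6]. We know of no later radius for (1), and of no optimality result for it.

Optimal radii are known for Newton's method [5], [9] and for a method of Euler's family [7]. Those works prove optimality with an orbit of period two, and we borrow this idea. Exact worst cases of several Newton-type optimization methods in one variable are found in [8] by interpolation.

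Method (1) is presented in [1] as a method of order six. However, $F(x)=x$ gives
$$y_n=x_n/2,\qquad z_n=x_n/3,\qquad x_{n+1}=-x_n/3 .$$
The sixth-order scheme of Cordero, Torregrosa and Vassileva [4] has the same form, but takes its second value of $F$ at Jarratt's fourth-order point instead of $z_n$. We study (1) exactly as it is stated and analyzed in [1].

The example suggests estimating $x_{n+1}-x_*+(x_n-x_*)/3$. Doing so removes $\varphi_1$, makes $\varphi$ optional, and enlarges the radius for all data allowed in [1] (Theorem 1). For $\varphi_0(t)=\varphi(t)=Lt$, the new radius is more than 84% of the largest one on which the error decreases in every Banach space (Theorem 2). On the real line we find the exact radius for linear $\varphi_0\le\varphi$ and for equal Hölder moduli (Theorem 3). We do not determine the optimal constants for general Banach or Hilbert spaces.

These results are proved in Section 2 and illustrated in Section 3.

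## 2. Ball convergence

Let $\varphi_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and let $\varphi:[0,\infty)\to[0,\infty]$ be nondecreasing. For $t>0$ define
$$a=\varphi_0(t),\qquad \eta=\frac1{1-a}\int_0^1\min\{\varphi((1-\theta)t),\,a+\varphi_0(\theta t)\}\,d\theta,$$
$$q=\frac{1+2\eta}3,\qquad b=\varphi_0(qt),$$
$$\omega(\theta)=\min\Big\{b+\varphi_0(\theta t),\ \varphi\big((|\theta-\tfrac13|+\tfrac23\eta)t\big)\Big\},\qquad d=1-b-\tfrac12\omega(1),$$
and
$$\varepsilon(t)=\frac1d\left[\frac{7+\eta}{12}\,\omega(1)+\frac13\int_0^1\omega+\int_0^{1/3}\omega+\int_0^{2\eta/3}\min\{2b,\varphi(\theta t)\}\,d\theta\right].$$
Set
$$r=\sup\{t>0:\ a<1,\ \eta<1,\ d>0,\ \varepsilon(t)<\tfrac23\}.\tag{2}$$
We assume that this set is nonempty, as it is when $\varphi_0(0)=0$. The quantities $a,\eta,-d,\varepsilon$ are nondecreasing in $t$, so the four inequalities hold on $(0,r)$.

For comparison we recall the functions of [1], where $\varphi$ and $\varphi_1$ are continuous and nondecreasing on $\{t:\varphi_0(t)<1\}$. Put $\nu=\int_0^1\varphi(\theta t)d\theta$ and $M(t)=\int_0^1\varphi_1(\theta t)d\theta$. Since $\varphi_1$ bounds $\|F'(x_*)^{-1}F'(x)\|$, we have $M\ge1$. The functions are
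$$\psi_1=\frac{\nu+M(t)/2}{1-a},\qquad \psi_2=\frac{\nu+M(t)/3}{1-a},\qquad \beta=\varphi_0(\psi_2t),\qquad p=\frac{a+3\beta}3,$$
$$\psi_3=\frac\nu{1-a}+\frac{3(a+\beta)M(t)}{4(1-a)(1-p)}+\frac{\psi_2M(\psi_2t)}{1-p}.$$
The radius $r_0$ of [1] is the first point at which one of the $\psi_k$ reaches 1 from below, and $a,p<1$ on $[0,r_0]$.

We write $C(x,s)$ for the open ball with center $x$ and radius $s$. Our conditions (A) are the following.

**(a1)** $F(x_*)=0$ and $F'(x_*)^{-1}\in L(\mathcal B_2,\mathcal B_1)$.

**(a2)** For $x\in\Omega$,
$$\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le\varphi_0(\|x-x_*\|).$$

**(a3)** For $x,y\in\Omega_0=\{u\in\Omega:\varphi_0(\|u-x_*\|)<1\}$,
$$\|F'(x_*)^{-1}(F'(y)-F'(x))\|\le\varphi(\|y-x\|).$$

**(a4)** $C(x_*,s)\subset\Omega$, with $s>0$ specified in each theorem.

Condition (a3) is void if $\varphi\equiv\infty$. A function $\varphi$ given only on an initial interval is extended by $\infty$.

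**Theorem 1.** *Suppose that (A) holds with $s\le r$, and let $x_0\in C(x_*,s)$. Then (1) is well defined, stays in $C(x_*,s)$ and converges to $x_*$. With $e_n=\|x_n-x_*\|>0$ and $\eta,q$ evaluated at $t=e_n$,*
$$\|y_n-x_*\|\le\tfrac{1+\eta}2e_n,\qquad\|z_n-x_*\|\le qe_n,\tag{3}$$
$$\big\|x_{n+1}-x_*+\tfrac13(x_n-x_*)\big\|\le\varepsilon(e_n)e_n.\tag{4}$$
*Unless some $x_n$ equals $x_*$, we have $e_{n+1}/e_n\to1/3$. No other solution $v\in\Omega$ satisfies $\int_0^1\varphi_0(\theta\|v-x_*\|)d\theta<1$.*

*Moreover, for all functions $\varphi_0,\varphi,\varphi_1$ allowed in [1] we have $r>r_0$, and on $(0,r_0]$*
$$\tfrac{1+\eta}2\le\psi_1,\qquad q\le\psi_2,\qquad\tfrac13+\varepsilon\le\psi_3.\tag{5}$$

**Proof.** Method (1) is affine invariant. Throughout this section we therefore replace $F$ by $F'(x_*)^{-1}F(x_*+\cdot)$, so that $x_*=0$ and $F'(0)=I$.

Let $0<\|x\|=t<s$, and denote by $y,z,x^+$ the points that (1) produces from $x$. By the Banach lemma, $A=F'(x)$ satisfies $\|A^{-1}\|\le1/(1-a)$. Hence the Newton point
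$$w=x-A^{-1}F(x)=A^{-1}\int_0^1(A-F'(\theta x))x\,d\theta$$
has norm at most $\eta t$. Since $y=(x+w)/2$ and $z=(x+2w)/3$, we obtain (3).

Put $B=F'(z)$ and $D=(3B-A)/2$. We have $\|z-\theta x\|\le(|\theta-\frac13|+\frac23\eta)t$, so (a2) and (a3) give
$$\|B-F'(\theta x)\|\le\omega(\theta),\qquad0\le\theta\le1.$$
As $D-I=(B-I)+(B-A)/2$, the operator $D$ is invertible and $\|D^{-1}\|\le1/d$.

Let $e=x^++x/3$. Then $De=D(\frac56x+\frac12w)-\frac12F(x)-F(z)$. Writing $\frac12F(x)=\frac13F(x)+\frac16A(x-w)$, we get
$$De=\tfrac54Bx+\tfrac34Bw-\tfrac7{12}Ax-\tfrac1{12}Aw-\tfrac13F(x)-F(z).\tag{6}$$
We integrate $F'$ along $[0,x]$ to express $F(x)$, and along $[0,x/3]\cup[x/3,z]$ to express $F(z)$. This yields
$$
\begin{aligned}
De={}&(B-A)\frac{7x+w}{12}+\Big(\frac13\int_0^1+\int_0^{1/3}\Big)(B-F'(\theta x))x\,d\theta\\
&+\frac23\int_0^1\big(B-F'(z-\tfrac23\theta w)\big)w\,d\theta .
\end{aligned}\tag{7}
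$$
The operator in the last integral has norm at most $\min\{2b,\varphi(\frac23\theta\eta t)\}$. Taking norms proves (4).

By induction, $e_{n+1}\le(\frac13+\varepsilon(e_0))e_n$, and the factor is less than 1. As $x\to0$, all operator differences in (7) tend to zero uniformly, because $F'$ is continuous at 0. Thus $e=o(\|x\|)$, which gives the ratio $1/3$. Uniqueness follows as in [1]: $F(v)=\int_0^1F'(\theta v)d\theta\;v$, and this operator is invertible.

It remains to compare the radii. The first two inequalities in (5) follow from $\eta\le\nu/(1-a)$ and $M\ge1$. For $t\le r_0$ we have $\beta\le a$, $\nu/(1-a)\le2/3$, and
$$1\ge\psi_3\ge\nu+\frac{\frac34(a+\beta)+\nu+\frac13}{(1-a)(1-p)}.\tag{8}$$
In particular $\frac34a+\frac13\le(1-a)(1-p)$, so $a\le8/21$. Also $p<1/3$, since otherwise $a\ge\frac34p\ge\frac14$ would give $\frac{25}{48}\le\frac12$.

Put $\bar p=\frac32p<\frac12$. Then $(1-a)(1-p)\le1-p-\frac23a\le1-\bar p$, and the first inequality is strict if $a>0$. From (8),
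$$(1-\bar p)(\psi_3-\tfrac13)\ge(2-\bar p)\nu+\tfrac34(a+\beta)+\tfrac13\bar p\ge\tfrac32\nu+\tfrac{11}{12}(a+\beta),\tag{9}$$
again strictly if $a>0$.

Now suppose only that $a<1/2$, $\nu/(1-a)<1$ and $\bar p<1$. Then $b\le\min\{a,\beta\}$ and $d\ge1-\bar p$. The first two terms in the bracket defining $\varepsilon$ total at most $(11+\eta)(a+b)/12$, where $\eta(a+b)\le2\nu$. The last two total at most $\int_0^q\varphi(\theta t)d\theta\le\nu$. Therefore
$$\varepsilon\le\bar\varepsilon:=\frac{\frac76\nu+\frac{11}{12}(a+\beta)}{1-\bar p}.$$
By (9), at each $t\le r_0$ either $\bar\varepsilon<\psi_3-\frac13$, or $a=\nu=\bar\varepsilon=0$. This proves (5) and shows that $\bar\varepsilon(r_0)<2/3$. By continuity, the inequalities in (2) persist slightly beyond $r_0$. Hence $r>r_0$. ∎

We next measure how much room is left in the Lipschitz case.

**Theorem 2.** *Let $\varphi_0(t)=\varphi(t)=Lt$ with $L>0$.*

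*(i) We have $r>0.42/L$, whereas $r_0<0.18/L$ for every admissible $\varphi_1$.*

*(ii) If $\mathcal B_1$ is a Hilbert space and (A) holds with $s\le1/(2L)$, then (1) is well defined on $C(x_*,s)$, stays there, and satisfies $e_{n+1}\le\frac{39}{40}e_n$.*

*(iii) On a four-dimensional real normed space there is an $F$ satisfying (a1)–(a3) on the whole space for which (1) maps a point of $C(x_*,1/(2L))$ outside this ball.*

**Proof.** (i) With $\tau=Lt$ we have $\eta\le\bar\eta=\tau/(2-2\tau)$ and
$$\varepsilon\le\frac{\tau\left(\frac{29}{54}+\frac89\bar\eta+\frac5{18}\bar\eta^2\right)}{1-\tau(\frac23+\bar\eta)}.$$
At $\tau=0.42$ the right side is less than $0.663$. On the other hand, $\psi_3$ increases with $M$, and already for $M\equiv1$ it exceeds $1.01$ at $\tau=0.18$.

(ii) We keep the notation of the proof of Theorem 1. Now $\tau<1/2$ and $\|w\|\le t/2$, so $y$ and $z$ lie in the ball. Put $P=\|z\|/t$ and $K=\|x-z\|/t$. Expanding the inner products gives
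$$2P^2+K^2=\tfrac23+\tfrac43\|w\|^2/t^2\le1.$$
Thus $\|D-I\|\le\tau(P+K/2)<1$. Identity (6) can be written as
$$De=(B-A)\frac{7x+w}{12}+\frac43\big(Bz-F(z)\big)-\frac13\big(F(x)-F(z)-B(x-z)\big).$$
Consequently
$$\frac{\|e\|}t\le\frac{\tau(\frac58K+\frac23P^2+\frac16K^2)}{1-\tau(P+\frac12K)}
=\frac23-\frac{\frac23-\tau Q}{1-\tau(P+\frac12K)},$$
where $Q=\frac{23}{24}K+\frac23P+\frac23P^2+\frac16K^2$. The inequalities $\frac{23}{24}K\le\frac7{12}K^2+\frac25$ and $\frac23P\le\frac56P^2+\frac2{15}$ give
$$Q\le\tfrac34(2P^2+K^2)+\tfrac8{15}\le\tfrac{77}{60}.$$
Hence $\|e\|\le(\frac23-\frac1{40})t$, which proves (ii).

(iii) By scaling we may take $L=1/2$. Give $\mathbb R^4$ the norm $\|u\|=|u_1|+\max\{|u_2|,|u_3|\}+|u_4|$. Let $g(0)=0$ and $g'(\theta)=|\theta-\frac13|-\frac13$, and set
$$F(u)=u+\tfrac12\Big(0,\ \ \tfrac12u_1^2-u_1u_2,\ \ g(u_1+u_4)-u_1u_2,\ \ -\tfrac12u_2^2-u_2u_4\Big).$$
Then $F(0)=0$ and $F'(0)=I$. For some $\vartheta\in[-1,1]$, the vector $2(F'(u+h)-F'(u))k$ equals
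$$\big(0,\ \ h_1k_1-h_1k_2-h_2k_1,\ \ \vartheta(h_1+h_4)(k_1+k_4)-h_1k_2-h_2k_1,\ \ -h_2k_2-h_2k_4-h_4k_2\big).$$
Its norm is at most $(|h_1|+|h_2|+|h_4|)(|k_1|+|k_2|+|k_4|)\le\|h\|\|k\|$. So $F'$ is $\frac12$-Lipschitz.

For $x=(1,0,0,0)$ we find $y=(\frac12,\frac14,\frac29,0)$, $z=(\frac13,\frac13,\frac8{27},0)$, and
$$3B-A=\begin{pmatrix}2&0&0&0\\-\frac12&2&0&0\\-\frac76&0&2&-\frac23\\0&-\frac12&0&\frac32\end{pmatrix},\qquad F(x)+2F(z)=\Big(\frac53,\frac{31}{36},\frac{43}{108},-\frac1{18}\Big).$$
Therefore $x^+=-(\frac13,\frac7{18},\frac{169}{324},\frac{19}{108})$ and $\|x^+\|=\frac{167}{162}>1$. By continuity, points of the open unit ball near $x$ are also mapped outside it. ∎

We turn to real equations and consider two families of moduli.

**(L)** $\varphi_0(t)=L_0t$ and $\varphi(t)=Lt$, with $0<L_0\le L$. Put $\gamma=1$ and $\ell=L/L_0$.

**(H)** $\varphi_0(t)=\varphi(t)=L_0t^\gamma$, with $L_0>0$ and $0<\gamma<1$. Put $\ell=1$.

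Let $\sigma=(\ell-1)/(\ell+1)$. For $z\in[0,1]$ we define a function $\rho_z$ on $[0,1]$. In case (H) it is $\rho_z(u)=|u-z|^\gamma-z^\gamma$. In case (L), with $\alpha=\min\{1,\ell(1-z)-z\}$, it is
$$\rho_z(u)=\begin{cases}\min\{u,\ \ell(z-u)-z\},&u\le z,\\ \max\{-u,\ \alpha-\ell(1-u)\},&u\ge z.\end{cases}$$
Set
$$h(z)=\frac{11-3z}4\rho_z(1)-\frac{3(5+3z)}4\rho_z(z)+2\int_0^z\rho_z,\qquad c(z)=\int_0^1\rho_z-\frac32(1-z)\rho_z(1).$$
In case (L), integration gives
$$h=\tfrac14\big(11+12z+(5+8\sigma)z^2\big),\qquad c=\sigma z^2+\tfrac32z-1-\sigma\qquad(z\le\sigma),\tag{10}$$
$$h=z+2(1+\sigma)z^2+\tfrac\ell4(1-z)(11-3z),\qquad c=\tfrac z2-(1-\sigma)z^2-\ell(1-z)^2\qquad(z\ge\sigma).\tag{11}$$
In case (H),
$$h=(1+z)z^\gamma+\frac{2z^{1+\gamma}}{1+\gamma}+\frac{11-3z}4(1-z)^\gamma,$$
$$c=\frac{1-3z}2z^\gamma+\frac{z^{1+\gamma}+(1-z)^{1+\gamma}}{1+\gamma}-\frac32(1-z)^{1+\gamma}.$$
In both cases $h>0$. The equation
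$$(3z-1)h(z)+2(1+z)c(z)=0\tag{12}$$
has a root $\zeta$ with $\frac13<\zeta<\max\{\frac12,\sigma\}$. Indeed, $c(1/3)<0$, and the left side is positive at the right endpoint:

- In case (H) it equals $2^{-\gamma}\big(\frac7{2(1+\gamma)}-\frac{17}{16}\big)$.
- In case (L) with $\sigma\le\frac12$, that is $\ell\le3$, it equals $\frac12+\sigma-\frac5{32}\ell$.
- In case (L) with $\sigma>\frac12$, it is at least $(1+\sigma)\big(\frac{11}4(3\sigma-1)+2\sigma^3+\sigma-2\big)$.

Fix any such root and define
$$\tau_*=\frac{1+\zeta}{h(\zeta)},\qquad R=\Big(\frac{\tau_*}{L_0}\Big)^{1/\gamma}.\tag{13}$$
The next theorem shows in particular that $R$ does not depend on the choice of root.

**Theorem 3.** *Let $\mathcal B_1=\mathcal B_2=\mathbb R$, and let the moduli be as in (L) or (H). If (A) holds with $s\le R$, then for every $x_0\in C(x_*,s)$ method (1) is well defined, stays in $C(x_*,s)$ and converges to $x_*$, with $e_{n+1}<e_n$ whenever $e_n>0$.*

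*The radius $R$ is optimal: some $F:\mathbb R\to\mathbb R$ satisfying (a1)–(a3) has the orbit $x_n=x_*+(-1)^nR$.*

**Proof.** *Step 1: bounds on $\tau_*$.* We claim that
$$2^{-\gamma}\tau_*\le\tfrac{12}{35}.\tag{14}$$

In case (L) with $\zeta\le\sigma$, (10) gives $\tau_*\le4/11$. In case (L) with $\zeta>\sigma$, we have $\sigma<\zeta<1/2$, and (11) gives
$$\frac1{\tau_*}\ge\frac{11-10\zeta+11\zeta^2}{4(1+\zeta)}+(\ell-1)\frac{(1-\zeta)(11-3\zeta)}{4(1+\zeta)}\ge\frac{16+19\ell}{24},\tag{15}$$
because both fractions decrease on $[0,1/2]$. So (14) holds in case (L).

In case (H), take any $\tau>0$ with $k:=2^{-\gamma}\tau\le12/35$. Put $\chi(u)=\tau u^\gamma$ and
$$H(z)=\tau h(z)-1-z,\qquad E(z)=\tau\big(h(z)+c(z)\big)-\tfrac{3-z}2.$$
Differentiation gives
$$H'=-1+3\chi(z)-\tfrac34\chi(1-z)+(1+z)\chi'(z)-\tfrac{11-3z}4\chi'(1-z),$$
$$E'=\tfrac12+\tfrac52\chi(z)-\tfrac14\chi(1-z)+\tfrac{3-z}2\chi'(z)-\tfrac{5+3z}4\chi'(1-z).$$

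On $[\frac13,\frac12]$ we use $\chi(z)\le k\le\chi(1-z)$ and $\chi'(u)=\gamma\chi(u)/u$. They give $H'\le-1+\frac94k+(4-\frac{15}4)\gamma k<0$.

On $[\frac12,\frac35]$ put $m=\chi'(1-z)$. By concavity, $\chi'(z)\le m$, $\chi(z)\le k+m/10$ and $\chi(1-z)\ge k-m/10$. Hence $H'\le-1+\frac94k+\frac38m-\frac7{10}m<0$.

On $(0,\frac12]$ we have $\chi(z)\ge z\chi'(z)$, $\chi'(1-z)\le\chi'(z)$ and $\chi(1-z)<1$. Hence $E'\ge\frac14+\frac{1+5z}4\chi'(z)>0$. We have shown that
$$H\text{ decreases on }[\tfrac13,\tfrac35],\qquad E\text{ increases on }[0,\tfrac12].\tag{16}$$

For $k=12/35$ we have $H(\frac12)=k(\frac{31}8+\frac1{1+\gamma})-\frac32\ge0$, and so $H(\zeta)\ge0$. This is (14). In particular, (16) holds for $\tau=\tau_*$.

*Step 2: normalization.* Let $0<|x|<s$ and $\tau=L_0|x|^\gamma<\tau_*$. Put $f(u)=F(ux)/x$ for $|u|\le1$. Then $f'=1+\tau\rho$, where
$$|\rho(u)|\le|u|^\gamma,\qquad|\rho(u)-\rho(u')|\le\ell|u-u'|^\gamma.\tag{17}$$
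Since $\tau<1$, we have $f'>0$. Write $A=f'(1)$ and $B=f'(z)$. One step of (1) for $f$, started at 1, reads
$$z=1-\frac{2f(1)}{3A},\qquad y=\frac{1+3z}4,\qquad x^+=y-v,\qquad v=\frac{f(1)+2f(z)}{3B-A}.$$

By (14) and $2^\gamma\le1+\gamma$,
$$\frac\tau{1+\gamma}\le\frac{12}{35},\qquad|f(1)-1|\le\frac{12}{35},\qquad|f'(u)-1|\le\frac{12}{35}\quad\text{for }|u|\le\frac12.\tag{18}$$
In case (L) with $\zeta\le\sigma$, we have $f(1)/A\le(1+\tau/2)/(1-\tau)\le13/7$. In the other cases, (15) or (18) gives
$$\frac{f(1)}A\le1+\frac{\ell\tau}{(1+\gamma)(1-\tau)}\le\frac{23}{11}.$$
Thus $-\frac12<z<1$ and $|y|<1$. We shall prove that $3B-A>0$ and $|x^+|<1$.

*Step 3: the case $z<0$.* By (18), $A\le\frac23f(1)\le\frac{94}{105}$, so $3B-A\ge\frac{113}{105}$. Also
$$-\frac{24}{35}\le f(1)+2f(z)\le\frac{47-46|z|}{35}.$$
It follows that
$$y-1<-\frac34<-\frac{72}{113}\le v\le\frac{141-138|z|}{113}<\frac{5-3|z|}4=y+1,$$
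which means $|x^+|<1$.

*Step 4: the case $z\ge0$.* Here $f(1)+2f(z)>0$. It suffices to prove
$$G:=f(1)+2f(z)-\tfrac{5+3z}4(3B-A)<0,$$
since this gives $3B-A>0$ and $0<v<1+y$.

By the definition of $z$, for every real $\kappa$,
$$G=\tfrac{11-3z}4A-\tfrac{3(5+3z)}4B+2f(z)+\kappa\big(f(1)-\tfrac32(1-z)A\big).$$
Substituting $f'=1+\tau\rho$, we obtain $G=\tau\Lambda_\kappa(\rho)-j_\kappa(z)$, where
$$j_\kappa(z)=1+z-\tfrac\kappa2(3z-1)$$
and
$$
\begin{aligned}
\Lambda_\kappa(\rho)={}&-j_\kappa(z)\rho(z)+\Big(\tfrac{11-3z}4-\tfrac{3\kappa}2(1-z)\Big)\big(\rho(1)-\rho(z)\big)\\
&+(2+\kappa)\int_0^z\big(\rho(u)-\rho(z)\big)du+\kappa\int_z^1\big(\rho(u)-\rho(z)\big)du.
\end{aligned}\tag{19}
$$
Note that $\Lambda_\kappa(\rho_z)=h(z)+\kappa c(z)$. By (12) and (13),
$$\tau_*\big(h(\zeta)+\kappa c(\zeta)\big)=j_\kappa(\zeta)\quad\text{for all }\kappa.\tag{20}$$
Since $0<\tau<\tau_*$, it is enough to find, for each possible $z$, a multiplier $\kappa$ with
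$$j_\kappa(z)>0,\qquad\tau_*\Lambda_\kappa(\rho)\le j_\kappa(z).\tag{21}$$
For $0\le\kappa\le5/4$ we have $j_\kappa>0$, and all coefficients of the differences in (19) are nonnegative.

*Case (H).* By (17), $\rho_z$ maximizes every term of (19) for $\kappa=0,1$. So $\Lambda_\kappa(\rho)\le h+\kappa c$ for these $\kappa$. Moreover,
$$5f(1)-3A=2+\tau\int_0^1\big(2\rho(u)+3(\rho(u)-\rho(1))\big)du\ge2-\frac{5\tau}{1+\gamma}>0,$$
so $z<3/5$. By (16) and (20), condition (21) holds with $\kappa=1$ for $z\le\zeta$, and with $\kappa=0$ for $\zeta\le z<3/5$.

*Case (L), $z\le\zeta$.* By (17),
$$-\rho(z)\le z,\qquad\rho(u)-\rho(z)\le\min\{u+z,\ell|u-z|\}\quad(0\le u\le1).\tag{22}$$
For $\rho_z$, equality holds in the first inequality, and in the second for $u\le z$ and for $u=1$. Thus $\Lambda_0(\rho)\le h(z)$. If $\zeta\le\sigma$, then $h(z)/(1+z)$ increases on $[0,\zeta]$ by (10), and $\kappa=0$ satisfies (21).

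If $\zeta>\sigma$, take $\kappa=5/4$. We use (22) in (19), keeping only the bound $\ell(u-z)$ for $u\ge z$. This bounds $\Lambda_{5/4}(\rho)$ by the polynomial $h+\frac54c$ of formulas (11), whether or not $z\ge\sigma$. Let $T=\tau_*(h+\frac54c)-j_{5/4}$ be the resulting quadratic in $z$.

Since $\sigma<1/2$, we have $\ell\le1+4\sigma\le3$. The leading coefficient $\tau_*(\frac34+\frac{13}4\sigma-\frac\ell2)$ of $T$ is therefore positive. By (15), $\ell\tau_*<1$, so $T(0)=\frac32\ell\tau_*-\frac{13}8<0$. Finally, $T(\zeta)=0$ by (20). Convexity gives $T\le0$ on $[0,\zeta]$, which proves (21).

*Case (L), $z\ge\zeta$.* Take $\kappa=-2$, so that $j_{-2}=4z>0$. Rearranging (19),
$$\Lambda_{-2}(\rho)=-4z\rho(z)+\tfrac{15-7z}4\big(\rho(1)-\rho(z)\big)+2\int_z^1\big(\rho(1)-\rho(u)\big)du.$$
On $[z,1]$ we have $\rho(1)-\rho(u)\le\min\{1+u,\ell(1-u)\}$, with equality for $\rho_z$. Hence $\Lambda_{-2}(\rho)\le h-2c$. By (10) and (11),
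$$\frac{h-2c}z=\begin{cases}\dfrac{19+8\sigma}{4z}+\dfrac{5z}4,&z\le\sigma,\\[2mm]4z+\dfrac\ell4\Big(\dfrac{19}z-30+11z\Big),&z\ge\sigma.\end{cases}$$
The first expression is decreasing. The second is convex and equals 4 at $z=1$. The value at $\zeta$ is $4/\tau_*>4$ by (20), so it is the maximum on $[\zeta,1]$. This proves (21).

*Step 5: convergence and optimality.* The iteration map of $F$ is now known to be defined on $(-s,s)$. It is continuous and strictly decreases the modulus of every nonzero point. Thus $e_n$ decreases to a limit. An accumulation point of $(x_n)$ has the same modulus as its image, so this limit is 0.

For optimality, define the odd function $f$ by
$$f(0)=0,\qquad f'(u)=1+\tau_*\rho_\zeta(\min\{|u|,1\}).$$
The function $\rho_\zeta(\min\{|u|,1\})$ satisfies (17) on $\mathbb R$. Hence $F(x)=Rf(x/R)$ satisfies (a1)–(a3) with $x_*=0$.

By (12) and (13),
$$f(1)-\tfrac32(1-\zeta)f'(1)=\tfrac{3\zeta-1}2+\tau_*c(\zeta)=0.$$
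So the step started at 1 has $z=\zeta$, and then $G=\tau_*h(\zeta)-1-\zeta=0$. It follows that $3B-A>0$, $v=1+y$ and $x^+=-1$. Since $F$ is odd, its orbit from $R$ is $R,-R,R,\dots$ ∎

**Remark.**

1. In case (L) with $L_0=L$, equation (12) becomes $17z^3-37z^2+55z-19=0$. Its real root is $\zeta=0.45605\ldots$, and
$$R=\frac{4(1+\zeta)}{(11-10\zeta+11\zeta^2)L}=\frac{0.66735\ldots}L.$$
The optimal radius of Newton's method for this class is $2/(3L)$ [5], [9]. It is observed in [1] that $r_0$ cannot exceed Newton's radius. On the real line the true radius of (1) does exceed it.

2. For $\varphi_0(t)=\varphi(t)=Lt$, consider the largest radius within which (1) is always defined and reduces the error. By Theorems 1–3, it lies between $0.42/L$ and $0.5/L$ for the class of all Banach spaces. For real Hilbert spaces it lies between $0.5/L$ and $0.66736/L$.

3. For a decoupled system $F(u)=(f_1(u_1),\dots,f_m(u_m))$, method (1) acts on each coordinate separately. Theorem 3 therefore applies to such systems in the maximum norm.

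## 3. Numerical examples

Solving (12) gives the following rounded values. The exact radius on the real line is $R=(\tau_*/L_0)^{1/\gamma}$.

| Moduli | $\zeta$ | $\tau_*$ |
|---|---|---|
| (L), $L=L_0$ | 0.456 | 0.667 |
| (L), $L=2L_0$ | 0.464 | 0.405 |
| (L), $L=3L_0$ | 0.475 | 0.315 |
| (H), $\gamma=1/2$ | 0.416 | 0.452 |

The test problem of [1] is
$$F(u)=\Big(e^{u_1}-1,\ \frac{e-1}2u_2^2+u_2,\ u_3\Big)^T$$
on the closed unit ball of $\mathbb R^3$, with $x_*=0$. In the maximum norm, (a1)–(a3) hold with $\varphi_0(t)=(e-1)t$ and $\varphi(t)=e^{1/(e-1)}t$. The radius reported in [1] for method (1) is $0.0402645$.

With the same moduli, Theorem 1 and Theorem 2(i) give
$$r>0.42\,e^{-1/(e-1)}>0.234 .$$
The system is decoupled, so Theorem 3 also applies. Here $\ell\approx1.0415$, $\zeta\approx0.4561$ and $\tau_*\approx0.6487$, which gives
$$R\approx0.3775 .$$
This is more than nine times the earlier radius.
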